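# Sieve bootstrap for sample quantiles: smoothing by dependence

Claude

*Autonomous unpublished manuscript*

We ask how accurately the autoregressive sieve bootstrap, with its usual discrete residual distribution, estimates the variance of a sample median or other quantile. The data come from an invertible linear process whose coefficients satisfy $\sum j|\psi_j|<\infty$. Its i.i.d. innovations have all moments and a density with two bounded derivatives, and the marginal density is positive at the quantile. The order $p$ stays polynomially below $n^{1/3}$ and is large enough to make the approximation bias small.

Unless the process is white noise, the error is a constant multiple of the error which the same bootstrap makes for the mean, up to that bias and an explicit remainder. This gives the rate $n^{-r/(2r+1)}$ when $\sum j^r|\psi_j|<\infty$, $r>1$ and $p\asymp n^{1/(2r+1)}$. For ARMA processes other than white noise, with the order chosen by AIC in a logarithmic range, the rate is $n^{-1/2+\kappa}$ for every $\kappa>0$.

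White noise is a true exception. For $n^\delta\le p\le n^{1/3-\delta}$ the error has exact order $(np)^{-1/4}$ and a normal limit. Fitting superfluous lags to independent data thus improves on the rate $n^{-1/4}$ of Efron's bootstrap.

*Keywords:* Akaike information criterion; AR($\infty$); Berry–Esseen bound; convolution; linear process; residual empirical process; sample median

## 1. Introduction

The sample median is the standard example of a statistic for which Efron's bootstrap is consistent but slow. For independent observations the bootstrap variance has a relative error of exact order $n^{-1/4}$ (Hall and Martin 1988); for the distribution function see Singh (1981). The answer depends on the mass which the resampling distribution gives to intervals of length $n^{-1/2}$, and such an interval holds only about $n^{1/2}$ observations. The usual remedy is kernel smoothing, which yields the rate $n^{-2/5}$ when the density has two derivatives; cf. Hall *et al.* (1989).

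For quantiles of time series, most of the theory concerns resampling of blocks. Sun and Lahiri (2006) prove consistency under strong mixing, and Sun (2007) obtains the rate $n^{-1/4}$, up to a logarithmic factor, for the distribution function. By optimizing the number of blocks as well as their length, Kuffner *et al.* (2021) reach $n^{-1/3+\kappa}$ under fast mixing.

The sieve bootstrap of Kreiss (1992) and Bühlmann (1997) resamples the residuals of a long autoregression. Bickel and Bühlmann (1999) give functional central limit theorems for a version with smoothed residuals. Choi and Hall (2000) study higher-order accuracy for smooth statistics, and Kreiss *et al.* (2011) determine the range of first-order validity. We know of no rate for quantiles.

The gap is already visible in Bühlmann (1997). The rate in his Theorem 3.2 is for the variance of the *mean*, whereas all his simulations concern the variance of the *median*, which none of his theorems covers. Does the rate proved for the mean hold for the statistic that was simulated? Since the residual distribution is as discrete as Efron's, one might expect $n^{-1/4}$ again.

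We show that, under the assumptions of Section 3.1, the rate for the mean carries over, up to a term $n^{-1/2+\kappa}$, for every process except white noise. A single non-zero lag suffices, because the bootstrap marginal then contains a convolution of two copies of the residual distribution. For white noise a weaker mechanism takes over: the estimation errors in the $p$ coefficients combine into a Gaussian kernel with bandwidth of order $(p/n)^{1/2}$.

That convolution improves density estimation is due to Frees (1994), Saavedra and Cao (1999) and, closest to our setting, Schick and Wefelmeyer (2007). The last authors convolve two *kernel* estimators and obtain a $\sqrt n$-consistent estimator of the marginal density of a linear process. They also have to exclude white noise. Our problem has no kernel, and the unsmoothed convolution must be controlled on arbitrarily short intervals. We also need the long-run variance of an indicator process, and a Berry–Esseen bound which tolerates discrete innovations and many spurious coefficients.

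Section 2 defines the procedure. Section 3 states the results for dependent series and for white noise, and discusses the choice of order. Section 4 contains the structural properties of the bootstrap process and the proofs.

## 2. Definition of the bootstrapped quantile

We observe $X_1,\dots,X_n$ from
$$X_t-\mu=\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad \psi_0=1.$$
Write $\Psi(z)=\sum\psi_jz^j$, $1/\Psi(z)=\sum\phi_jz^j$ and $R(k)=\operatorname{cov}(X_0,X_k)$. Let $\hat R(k)$ be the sample autocovariances, centred at $\bar X$ and with divisor $n$. The Yule–Walker estimates of order $p$ solve
$$\sum_{j=0}^p\hat\phi_j\hat R(i-j)=0\quad(1\le i\le p),\qquad\hat\phi_0=1.$$
Let $\tilde\varepsilon_t$ $(p<t\le n)$ be the residuals $\sum_j\hat\phi_j(X_{t-j}-\bar X)$ minus their average, and let $\hat F$ be their empirical distribution. The sieve bootstrap process is the stationary series
$$X_t^*=\bar X+\sum_{j\ge0}\hat\psi_j\varepsilon^*_{t-j},\qquad \sum_j\hat\psi_jz^j=\Big(\sum_j\hat\phi_jz^j\Big)^{-1},\qquad\varepsilon_t^*\ \text{i.i.d.}\sim\hat F .$$

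Fix $0<\alpha<1$. Let $T_n$ be a non-random convex combination of the order statistics of ranks $\lceil\alpha n\rceil$ and $\lceil\alpha n\rceil+1$. This includes the usual median. Let $T_n^*$ be the same function of $X_1^*,\dots,X_n^*$, and let $\xi$ and $\xi^*$ be the $\alpha$-quantiles of $X_0$ and $X_0^*$. We compare
$$v_n=n\operatorname{var}(T_n),\quad v_n^*=n\operatorname{var}^*(T_n^*),\qquad s_n=n\operatorname{var}(\bar X),\quad s_n^*=n\operatorname{var}^*(\bar X^*),$$
and also consider
$$\mathcal K_n=\sup_y\big|\mathbb P^*[n^{1/2}(T_n^*-\xi^*)\le y]-\mathbb P[n^{1/2}(T_n-\xi)\le y]\big|.$$

## 3. Main results

### 3.1. Assumptions

**Assumption A.** *The $\varepsilon_t$ are i.i.d. with mean zero, variance $\sigma^2$ and finite moments of all orders. Their distribution $F$ has a density $f$ with bounded continuous derivatives $f'$ and $f''$. Moreover $\sum j|\psi_j|<\infty$, $\Psi(z)\ne0$ for $|z|\le1$, and the density $g$ of $X_0$ satisfies $g(\xi)>0$.*

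For $p=p(n)\ge1$ put
$$b=\sum_{j>p}|\phi_j|,\qquad h=(p/n)^{1/2}+b,\qquad\eta=n^{-1/2}+ph^2 .$$
The quantity $h$ corresponds to Bühlmann's error bound for the mean.

**Assumption B.** *$ph=O(n^{-\delta})$ for some $\delta>0$.*

This implies $p^3=O(n^{1-2\delta})$ and $\eta=O(n^{-1/2}+n^{-\delta}h)$. A bounded order is allowed when the process is a finite autoregression of at most that order.

Let $s=\sigma^2\Psi(1)^2$, which is the limit of $s_n$, and define
$$\beta=-\frac1{g(\xi)\,s}\sum_{k\in\mathbb Z}\operatorname{cov}(1_{[X_0\le\xi]},X_k).$$
This is the asymptotic regression coefficient of the sample quantile on the sample mean.

### 3.2. Bootstrapping quantiles of a dependent series

**Theorem 3.1.** *Let assumptions A and B hold, and suppose that $\psi_k\ne0$ for some $k\ge1$. Then, for every $\kappa>0$,*

(i) $\;v_n^*-v_n=\beta\,(s_n^*-s_n)+O_P(b+n^\kappa\eta)$;

(ii) $\;|v_n^*-v_n|+\mathcal K_n=O_P(h+n^{-1/2+\kappa})$.

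By (i), the implicit estimation of the density $g(\xi)$ contributes only to the remainder. For a Gaussian process $\beta=1$ for every $\alpha$, so all quantiles share the leading error term of the mean.

**Corollary 3.2.** *In the situation of Theorem 3.1, suppose that $b=o((p/n)^{1/2})$ and $p\ge n^\delta$ for some $\delta>0$. Then, with $Z$ standard normal,*
$$(n/p)^{1/2}\,(s_n^*-s_n,\;v_n^*-v_n)\xrightarrow{\rm d}(2sZ,\;2\beta sZ).$$
*All conditions on $p$, including B, hold if $\sum j^r|\psi_j|<\infty$ for some real $r>1$ and $p\asymp n^{1/(2r+1)}$. In that case $|v_n^*-v_n|+\mathcal K_n=O_P(n^{-r/(2r+1)})$.*

The limit of the first coordinate is essentially that of Berk (1974). The second coordinate shows that the rate is exact whenever $\beta\neq0$. For each $r>1$ this rate is faster than the rate $n^{-1/3+\kappa}$ of the optimized block method, which on the other hand does not require linearity. For $r>2$ it is also faster than the rate $n^{-2/5}$ of kernel smoothing, although $f$ is assumed to have only two derivatives.

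### 3.3. Bootstrap for white noise

**Theorem 3.3.** *Let assumption A hold with $\psi_k=0$ for all $k\ge1$, and let $n^\delta\le p\le n^{1/3-\delta}$ for some $\delta>0$. Then*
$$(np)^{1/4}\Big(\frac{v_n^*}{v_n}-1\Big)\xrightarrow{\rm d}Y\sim\mathcal N\Big(0,\frac{2}{\sqrt\pi\,\sigma g(\xi)}\Big),\qquad (np)^{1/4}\,\mathcal K_n\xrightarrow{\rm d}\frac{|Y|}{\sqrt{8\pi \mathrm e}}.$$

In this range $h=o((np)^{-1/4})$, so the exclusion of white noise from Theorem 3.1 is necessary. Note also that the error *decreases* as irrelevant lags are added. The case $p=0$ would be Efron's bootstrap, and the sieve improves on its rate by the factor $p^{1/4}$.

### 3.4. Choice of the order $p$

For exponentially decaying coefficients the order can be left to the data. Let $\hat\sigma_p^2=\sum_{j=0}^p\hat\phi_j\hat R(j)$ be the prediction variance of the fit of order $p$. Let $\hat p$ minimize $\log\hat\sigma_p^2+2p/n$ over $0\le p\le\lceil\log^2n\rceil$.

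**Corollary 3.4.** *Let assumption A hold. Suppose that $\psi_j$ decays exponentially and that $\psi_k\neq0$ for some $k\ge1$. Then the sieve bootstrap of order $\hat p$ satisfies $|v_n^*-v_n|+\mathcal K_n=O_P(n^{-1/2+\kappa})$ for every $\kappa>0$.*

The ARMA models (M2) and (M3) in Bühlmann's simulations satisfy these assumptions.

All our statements concern a fixed process and are not uniform near white noise. For white noise we do not treat bounded orders or orders $p\ge n^{1/3}$. We have not tried to weaken the moment condition or to remove the factors $n^\kappa$.

## 4. Structural properties and proofs

We take $\mu=0$ and put $N=n-p$. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le n^\kappa V$ w.o.p. for every $\kappa>0$. By a diagonal argument, $n^\kappa$ may be replaced by a non-random factor $n^{o(1)}$. Bounds $\|U\|_{L^q}\le C_qV$ for all $q$ imply $U\prec V$, simultaneously for polynomially many variables.

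The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to sequences, and finite vectors are extended by zeros. For a signed measure $\nu$ we put $\nu(x)=\nu((-\infty,x])$, and $\nu^{[a]}$ is its image under $y\mapsto ay$. The letter $I$ denotes an interval, possibly a single point, of length $|I|$. Since $f$ is Lipschitz and has all moments, $(1+|y|)^qf(y)$ is bounded for each $q$.

### 4.1. Autoregressive approximation

Let $\mathbf X_t=(X_{t-1},\dots,X_{t-p})^{\rm T}$, with covariance matrix $\Gamma$. The eigenvalues of $\Gamma$ lie in a fixed compact subset of $(0,\infty)$. Put $m=n^{-1}\sum_{t=1}^n\varepsilon_t\mathbf X_t$ and $e=\hat\psi-\psi$. Burkholder's inequality gives
$$u^{\rm T}m\prec\|u\|_2\,n^{-1/2}\quad\text{for non-random }u.\tag{4.1}$$
The first lemma follows the lines of Berk (1974).

**Lemma 4.1.** *Under assumptions A and B:*

(i) $\|\hat\phi-\phi+\Gamma^{-1}m\|_1\le Cb+O_\prec(ph^2)$ *and* $\|e+\psi*\psi*(\hat\phi-\phi)\|_1\prec ph^2$;

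(ii) $\|\hat\phi-\phi\|_2+\|e\|_2\prec h$ *and* $\|\hat\phi-\phi\|_1+\|e\|_1\prec p^{1/2}h$;

(iii) $|\langle\ell,e\rangle|\le Cb+O_\prec(\eta)$ *for each fixed square-summable sequence $\ell$;*

(iv) *with $L=\lceil p\log^2n\rceil$, the sum $\sum_{k>L}k|\hat\psi_k|$ is negligible w.o.p., and* $\sum_k(k+1)|\hat\psi_k|\prec n^{1/2}\eta$.

*Proof.* Let $\tilde R(i,j)=n^{-1}\sum_{t=1}^nX_{t-i}X_{t-j}$. Expansion in the innovations and Burkholder's inequality give $\|\tilde R(i,j)-R(i-j)\|_{L^q}\le C_qn^{-1/2}$ for all $i,j$. Also $\hat R(i-j)-\tilde R(i,j)\prec p/n$ for $0\le i,j\le p$. Hence $\hat\Gamma=[\hat R(i-j)]$ and $[\tilde R(i,j)]$ are within $O_\prec(pn^{-1/2})$ of $\Gamma$ in operator norm.

The first $p$ coordinates of $\hat\phi-\phi$ equal $-\hat\Gamma^{-1}z$, where $z_i=\sum_{j=0}^p\phi_j\hat R(i-j)$. Since $m_i=\sum_{j\ge0}\phi_j\tilde R(i,j)$,
$$z_i=m_i+z_i'+O_\prec(p/n+bn^{-1/2}),\qquad z_i'=-\sum_{j>p}\phi_jR(i-j).$$
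Here $\|m\|_2+\|z'\|_2\prec h$. Thus $\hat\Gamma^{-1}z-\Gamma^{-1}(m+z')$ is $O_\prec(p^{1/2}h^2)$ in $\ell^2$, and so $O_\prec(ph^2)$ in $\ell^1$.

The vector $-\Gamma^{-1}z'$ is the difference between the theoretical Yule–Walker coefficients and $(\phi_1,\dots,\phi_p)$. Baxter's inequality bounds its $\ell^1$-norm by $Cb$ (cf. Kreiss *et al.* 2011, Lemma 2.2; for bounded $p$ the bound is immediate). This proves the assertions about $\hat\phi$.

In the convolution algebra $\ell^1$ we have $e=-\psi*\hat\psi*(\hat\phi-\phi)$, and a Neumann series gives $\|\hat\psi\|_1\le C$ w.o.p. The rest of (i) and (ii) follows. Part (iii) follows from (i) and (4.1).

W.o.p. the polynomial $\sum\hat\phi_jz^j$ is bounded away from zero on the unit disc, and its derivative is $O(p)$ for $|z|\le1+1/p$. It is therefore bounded away from zero for $|z|\le1+c/p$, and Cauchy's estimate gives $|\hat\psi_k|\le C(1+c/p)^{-k}$. Finally,
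$$\sum_{k\le L}(k+1)|\hat\psi_k|\le C+CL^{3/2}\|e\|_2\prec1+p^{3/2}h\le n^{1/2}\eta.\qquad\square$$

### 4.2. Properties of the residual distribution

Write $\tilde\varepsilon_t=\varepsilon_t+d_t$, where
$$d_t=\hat c+\sum_{j\ge1}(\hat\phi_j-\phi_j)X_{t-j},\qquad \hat c=-N^{-1}\sum_{t>p}\sum_{j=0}^p\hat\phi_jX_{t-j}\prec n^{-1/2}.$$
We have $\sum d_t=-\sum\varepsilon_t$. Lemma 4.1 and the bounds in its proof give
$$N^{-1}\sum d_t\prec n^{-1/2},\qquad N^{-1}\sum d_t^2\prec h^2,\qquad \hat\sigma^2:=\mathrm E^*[\varepsilon_0^{*2}]=\sigma^2+O_\prec(n^{-1/2}+h^2).\tag{4.2}$$
There is a non-random $B$ with $1\le B\prec1$ such that $\hat F$ is carried by $[-B,B]$ w.o.p.

Split $\hat F=\bar F+M$, where $\bar F(x)=N^{-1}\sum F(x-d_t)$. By Taylor's formula and (4.2),
$$\sup|\bar F-F|+\sup|\bar F'-f|\prec n^{-1/2}+h^2.\tag{4.3}$$
All the discreteness lies in $M$. Part (iii) of the next lemma says that it nearly disappears after one convolution.

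**Lemma 4.2.** *Under assumptions A and B, uniformly in $I$ and in $a$ from a compact subset of $\mathbb R\setminus\{0\}$:*

(i) $M(I)\prec(p|I|/n)^{1/2}+p/n$;

(ii) $\sup_x|M(x)|+\int|M(x)|\,dx\prec n^{-1/2}$;

(iii) $(M*M^{[a]})(I)\prec(p/n)|I|^{1/2}+1/n$.

*Proof.* We use a covering argument, as is customary for residual processes of growing dimension (cf. Mammen 1996). Replace $(\hat c,\hat\phi_1,\dots,\hat\phi_p)$ by a non-random $\theta\in[-C,C]^{p+1}$. Then $d_t$ is predictable, and the signed measures $M_t=\delta_{\varepsilon_t+d_t}-F(\cdot-d_t)$ are martingale differences.

Restrict $\theta$, $a$ and the endpoints of $I\subset[-n,n]$ to a grid of mesh $n^{-10}$. The grid has $\exp\{O(p\log n)\}$ points, and w.o.p. the masses outside $[-n,n]$ are negligible. It suffices to prove the bounds simultaneously on the grid. Indeed, w.o.p. the terms $\hat F(I)$ and $(\hat F*\hat F^{[a]})(I)$ lie between their values at a neighbouring grid point for intervals shrunk and enlarged by $O(n^{-3})$, while every term containing $\bar F$ changes by $O(n^{-2})$.

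Put $u=p\log^2n$. By the inequality of Freedman (1975), a martingale with increments bounded by 2 has probability at most $2\exp(-u)$ of exceeding $C\{(Vu)^{1/2}+u\}$ in absolute value while its predictable variation is at most $V$. Taking $V=Cn|I|$ shows that
$$\max_k\Big|\sum_{t\le k}M_t(I)\Big|\prec(pn|I|)^{1/2}+p\tag{4.4}$$
uniformly in $\theta$ and $I$. This proves (i).

For (ii), subtract $1_{[\varepsilon_t\le x]}-F(x)$ from $M_t(x)$. The subtracted terms have average $O_\prec(n^{-1/2})$, uniformly in $x$. The remaining martingale has predictable variation at most $C\sum|d_t|$. By (4.2) this is $O_\prec(nh)$ at the grid point next to the estimate. Its contribution to $M(x)$ is therefore $O_\prec((ph/n)^{1/2}+p/n)=O_\prec(n^{-1/2})$. The integral bound follows because the part with $|x|>n^\kappa$ is negligible.

For (iii), write $N^2M*M^{[a]}=\sum_{t,k}M_t*M_k^{[a]}$. The diagonal contributes $O(n)$. The terms with $k<t$ contribute
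$$\sum_t\int H_t(y)\,M_t(dy),\qquad H_t(y)=\sum_{k<t}M_k((I-y)/a).$$
This is a martingale, since $H_t$ is predictable. Multiply its $t$th term by the indicator of the predictable event
$$\sup_y|H_t(y)|\le n^\kappa\{(pn|I|)^{1/2}+p\}.$$
By (4.4), w.o.p. this changes nothing anywhere on the grid. Azuma's inequality and a union bound now give the bound $O_\prec((nu)^{1/2}\{(pn|I|)^{1/2}+p\})$. The terms with $k>t$ are treated in the same way, with the two factors interchanged. Divide by $N^2$ and use $(p/n)^{3/2}=O(1/n)$. $\square$

For white noise we must remove the factor $p^{1/2}$ from Lemma 4.2(i).

**Lemma 4.3.** *In the situation of Theorem 3.3 put $\vartheta=(np)^{-1/4}=(nh)^{-1/2}$, and let $\omega$ be the density of $\mathcal N(0,\sigma^2h^2)$. Then:*

(i) $\|e\|_\infty\prec n^{-1/2}$;

(ii) $(\hat F-F)(I)\prec(|I|/n)^{1/2}+h^2$, *uniformly over* $|I|\le h$;

(iii) $Y_n=\int\omega(\xi-y)\,(\hat F-F)(dy)$ *satisfies* $Y_n/\vartheta\xrightarrow{\rm d}\mathcal N(0,f(\xi)/(2\sqrt\pi\sigma))$.

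*Proof.* Let $\hat r_j=\hat R(j)/\hat R(0)$, and regard $\hat r$ and $\hat\phi$ as vectors indexed by $1,\dots,p$. We have $\|\hat r\|_\infty\prec n^{-1/2}$ and
$$\hat\phi_i=-\hat r_i-\sum_{j\ne i}\hat r_{|i-j|}\hat\phi_j.$$
Since $pn^{-1/2}\le n^{-1/6}$, it follows that $\|\hat\phi\|_\infty\prec n^{-1/2}$. The identity $e=-\hat\psi*(\hat\phi-\phi)$ then gives (i). For a second data set with $\|\hat r'\|_\infty\prec n^{-1/2}$, the same equations give
$$\|\hat\phi-\hat\phi'\|_\infty\le C\|\hat r-\hat r'\|_\infty\quad\text{w.o.p.}\tag{4.5}$$

We first show that $\max_t|d_t|\prec h$. Form a second data set by putting $\varepsilon_{t-1},\dots,\varepsilon_{t-p}$ equal to zero. For $j\ge1$ this changes $n\hat R(j)$ by a martingale with at most $2p$ terms, plus $O_\prec(1)$ from the centring. It changes $n\hat R(0)$ by $O_\prec(p)$. Hence $\|\hat\phi-\hat\phi'\|_\infty\prec p^{1/2}/n$. As $\hat\phi'$ is independent of $\mathbf X_t$,
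$$\hat\phi^{\rm T}\mathbf X_t\prec\|\hat\phi'\|_2+p^{3/2}/n\prec h.$$
We may thus fix a non-random $w\prec h$ with $w\ge Bh\log^2n$ and $\max|d_t|\le w/10$ w.o.p.

Next we decouple $d_t$ from the innovations in a window. Let $J$ be an interval of length $w$ with $F(J)>0$. Put $\varepsilon_t^\circ=\mathrm E[\varepsilon_0\mid\varepsilon_0\in J]$ if $\varepsilon_t\in J$, and $\varepsilon_t^\circ=\varepsilon_t$ otherwise. A circle marks quantities computed from these data.

The differences $\varepsilon_t-\varepsilon_t^\circ$ are i.i.d. and centred, with $q$th absolute moments $O(w^{q+1})$. Split the sums of lagged products into sums of independent terms and apply Rosenthal's inequality. This gives $\hat R(j)-\hat R^\circ(j)\prec w^{3/2}n^{-1/2}$ for $j\ge1$. Also $\hat R(0)-\hat R^\circ(0)\prec w^2$. Only $O_\prec(1+pw)$ coordinates of $\mathbf X_t$ lie in $J$. So (4.5) yields
$$\hat\phi^{\rm T}\mathbf X_t-\hat\phi^{\circ\rm T}\mathbf X_t^\circ\prec pw^{3/2}n^{-1/2}+n^{-1/2}w(1+pw)\prec h^2 .$$
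The same bound follows for $\hat c-\hat c^\circ$. Hence
$$\max_t|d_t-d_t^\circ|\prec h^2.\tag{4.6}$$
Let $N_J$ be the number of $t>p$ with $\varepsilon_t\in J$. Given $\varepsilon^\circ$, the $d_t^\circ$ are constants, and these $N_J$ innovations are i.i.d. from $F$ conditioned on $J$.

For (ii) it suffices to treat intervals $I$ in the middle half of one of polynomially many windows $J$. Only indices with $\varepsilon_t\in J$ contribute to $\hat F(I)$, so the case $F(J)=0$ is trivial. By (4.6), at the price of moving the endpoints of $I$ by $O_\prec(h^2)$, we may replace $d_t$ by $d_t^\circ$ and take the endpoints from a grid of mesh $1/n$.

The count is then conditionally a sum of $N_J$ independent Bernoulli variables. Their average success probability $\bar q$ satisfies $F(J)\bar q=F(I)+O(w^2)$ and $F(J)\bar q\le C|I|$. Bernstein's inequality, applied to $N_J$ and to the count, shows that the count divided by $N$ equals $F(J)\bar q+O_\prec((F(J)\bar q/n)^{1/2}+1/n)$. This proves (ii).

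For (iii), centre $J$ at $\xi$. In $N^{-1}\sum\omega(\xi-\varepsilon_t-d_t)$ the terms with $\varepsilon_t\notin J$ are negligible. Replacing $d_t$ by $d_t^\circ$ in the others costs $O_\prec(w\cdot h^{-2}\cdot h^2)=o_P(\vartheta)$. The new summands are conditionally independent and bounded by $C/h$. Their means and variances are
$$\frac{f(\xi)+O(w)}{F(J)}\qquad\text{and}\qquad\frac{f(\xi)(1+o(1))}{2\sqrt\pi\,\sigma hF(J)} .$$
Moreover $N_J/(NF(J))=1+O_P((nw)^{-1/2})=1+o_P(\vartheta)$, and $\int\omega(\xi-y)F(dy)=f(\xi)+O(h)$. Lindeberg's theorem, applied conditionally, completes the proof. $\square$

### 4.3. Quantiles of linear processes with discrete innovations

Consider $Z_t=\sum_ka_k\zeta_{t-k}$, with $a_0=1$ and $\zeta_t$ i.i.d. $\sim\nu$. Put
$$\Lambda(a,\nu,x)=\sum_{k\in\mathbb Z}\operatorname{cov}(1_{[Z_0\le x]},1_{[Z_k\le x]}).$$
When $\nu$ is carried by $[-B,B]$ and $a_k=0$ for $k>L$, where $L\le n$, define
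$$q_0=1,\qquad q_k=\sup\{\nu(I):|I|\le2B|a_k|\}\quad(1\le k\le L),$$
and $q_k=0$ otherwise. Let $A_1=\sum q_k$ and $A_2=\sum(k+1)q_k$.

The Berry–Esseen theorems of Lahiri and Sun (2009) and Jirak (2016) would require much stronger control of the dependence of the bootstrap process than we have. We use the following bound instead. Its Stein identity and monotonicity argument are taken from Chatterjee (2008) and Shao and Zhang (2019; 2025), and its variance estimate uses martingale projections as in Wu (2005).

**Lemma 4.4.** *In the bounded setting just described, let $S=\sum_{t=1}^n1_{[Z_t\le x]}$ have variance $\tau^2$. Let $\Phi$ be the standard normal distribution function. Then:*

(i) $\sup_y|\mathbb P[S-\mathrm ES\le\tau y]-\Phi(y)|\le CA_1A_2n^{1/2}/\tau^2$ *if $\tau>0$, with $C$ absolute;*

(ii) $|\tau^2-n\Lambda(a,\nu,x)|\le2A_1A_2$;

(iii) $\mathbb P[|S-\mathrm ES|\ge y]\le2\exp\{-y^2/(4nA_1^2)\}$ *for $y>0$.*

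*Proof.* Let $\zeta'$ be an independent copy of $\zeta$, and let $\mathcal G_i$ be generated by the pairs $(\zeta_j,\zeta_j')$, $j\le i$. A superscript $i$ means that $\zeta_i$ is replaced by $\zeta_i'$. Put
$$\delta_{it}=1_{[Z_t\le x]}-1_{[Z_t^i\le x]},\qquad\Delta_i=\sum_{t=1}^n\delta_{it},\qquad D_i=\mathrm E[\Delta_i\mid\mathcal G_i].$$
Integrating out $\zeta_t$ gives $\mathrm E[|\delta_{it}|\mid\mathcal G_i]\le q_{t-i}$. Hence $|D_i|\le\mathrm E[|\Delta_i|\mid\mathcal G_i]\le A_1$.

The variables $\mathrm E[D_i\mid\zeta]$ are the martingale increments of $S$, and at most $2n$ of them are non-zero. Azuma's inequality gives (iii). Decomposing each indicator in the same way bounds the covariance at lag $k\ge0$ by $\sum_lq_lq_{l+k}$, which gives (ii).

Let $W=(S-\mathrm ES)/\tau$. Interchanging $\zeta_i$ and $\zeta_i'$ reverses the signs of $D_i$ and $\Delta_i$. Therefore
$$\mathrm E[Wu(W)]=(2\tau)^{-1}\sum_i\mathrm E[D_i\{u(W)-u(W^i)\}].$$
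In particular $\mathrm E\sum D_i\Delta_i=2\tau^2$. By the same symmetry $\mathrm E\sum|D_i|\Delta_i=0$.

Take for $u$ the bounded solution of $u'(z)-zu(z)=1_{[z\le y]}-\Phi(y)$. Then $|u'|\le1$, and $zu(z)$ is increasing and bounded by 1 (Chen *et al.* 2011, Lemma 2.3). With the increasing function $H(z)=zu(z)+1_{[z>y]}$ we obtain
$$|u(W)-u(W^i)-u'(W)\Delta_i/\tau|\le\{H(W)-H(W^i)\}\Delta_i/\tau .$$
The symmetry also gives $\mathrm E[|D_i|\Delta_iH(W^i)]=-\mathrm E[|D_i|\Delta_iH(W)]$. Consequently
$$|\mathbb P[W\le y]-\Phi(y)|\le\frac1{2\tau^2}\Big(\operatorname{var}\sum D_i\Delta_i\Big)^{1/2}+\frac2{\tau^2}\Big(\operatorname{var}\sum|D_i|\Delta_i\Big)^{1/2}.\tag{4.7}$$

Let $U$ be either of the two sums, and fix $j$. Let $\nabla$ denote the change caused by replacing the $j$th pair by a new independent pair. Let $\mathcal G_i^+$ be $\mathcal G_i$ enlarged by this new pair. Then
$$|\nabla U|\le\sum_i|\nabla D_i||\Delta_i|+A_1\sum_i|\nabla\Delta_i| .$$
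Here $\nabla D_i=0$ for $i<j$, and $\nabla D_i=\mathrm E[\nabla\Delta_i\mid\mathcal G_i^+]$ for $i\ge j$. Conditioning the $i$th term of the first sum on $\mathcal G_i^+$, we get
$$\mathrm E[|\nabla U|\mid\mathcal G_j]\le2A_1\sum_{i,t}\mathrm E[|\nabla\delta_{it}|\mid\mathcal G_j].$$

Terms with $t<j$ vanish. For $t>j$, group the four indicators in $\nabla\delta_{it}$ in either of two ways and integrate out the $t$th pair. This bounds the term by $2\min(q_{t-i},q_{t-j})$. These bounds add up to at most $4A_2$, because $\sum_{k,l}\min(q_k,q_l)\le2A_2$. For $t=j$ we use
$$\mathrm E\Big(\sum_i|\delta_{ij}|\Big)^2\le\sum_{k,l}\min(q_k,q_l)\le2A_2 .$$
Thus the $j$th martingale increment of $U$ has $L^2$-norm at most $CA_1A_2$. Hence $\operatorname{var}U\le CnA_1^2A_2^2$, and (4.7) gives (i). $\square$

We next derive a formula for $\Lambda$. Let $G_k^\nu$ be the law of $\sum_{0\le j<k}a_j\zeta_j$ and $G^\nu$ the law of $Z_0$. Put $V_k=\sum_{j\ge1}a_{k+j}\zeta_{-j}$ and
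$$K(y)=\sum_{k\ge1}\int\{G_k^\nu(x-a_ky-V_k)-G_k^\nu(x-a_kz-V_k)\}\,\nu(dz).$$
The martingale increments at time 0 of the variables $1_{[Z_k\le x]}$, $k\ge0$, add up to
$$D=1_{[\zeta_0\le x-V_0]}-\nu(x-V_0)+K(\zeta_0).$$
Their $L^2$-norms are summable if $a$ has finite support, or if $\nu=F$ and $a\in\ell^1$. In both cases
$$\Lambda(a,\nu,x)=\mathrm ED^2=\mathrm E\Big[\nu(x-V_0)\{1-\nu(x-V_0)\}+2\int_{(-\infty,x-V_0]}K\,d\nu+\int K^2d\nu\Big].\tag{4.8}$$
For $\nu=F$, denote the distribution function and the density of $Z_0$ by $G_a$ and $g_a$. Put $\lambda=\Lambda(\psi,F,\xi)$.

**Lemma 4.5.** *Under assumption A we have $\lambda>0$. Let $a=\psi+e$ for a non-random $e$ with $e_0=0$ and $\|e\|_1\le1$. Then $G_a$, $g_a$ and $\Lambda(a,F,\cdot)$ are uniformly Lipschitz. There are fixed square-summable sequences $\ell_1,\ell_2,\ell_3$ such that, up to errors $O(\|e\|_1^2)$,*
$$G_a(\xi)=\alpha+\langle\ell_1,e\rangle,\qquad g_a(\xi)=g(\xi)+\langle\ell_2,e\rangle,$$
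$$\Lambda(a,F,\xi)=\lambda+2\beta g(\xi)^2\sigma^2\Psi(1)\sum_ke_k+\langle\ell_3,e\rangle .$$

*Proof.* For $a=\psi$ we have $\mathrm Ef(\xi-V_0)=g(\xi)>0$. As a function of $\varepsilon_0$, the variable $D$ has a jump at $\xi-V_0$ and is otherwise continuous. On the event $f(\xi-V_0)>0$ it therefore does not vanish almost surely. Hence $\lambda>0$.

Differentiate along the line $a=\psi+te$, and denote derivatives by dots. Each $V_k$ is linear in $a$, and $\|\dot V_k\|_{L^q}\le C_q\|e\|_2$. The first two expansions follow from $G_a(x)=\mathrm EF(x-V_0)$, $g_a(x)=\mathrm Ef(x-V_0)$, Taylor's formula and the Riesz representation theorem.

For the third, write $K=-\sum_{k\ge1}a_k\pi_k$, where
$$\pi_k(y)=\int_0^1\mathrm E'\Big[(y-\varepsilon')\,f\Big(x-\sum_{1\le j<k}a_j\varepsilon_j-a_k\{uy+(1-u)\varepsilon'\}-V_k\Big)\Big]du .$$
Here $\mathrm E'$ integrates over $\varepsilon_1,\varepsilon_2,\dots$ and an independent $\varepsilon'\sim F$. The argument of $f$ is affine in $a$. So for $i=0,1,2$ the $i$th derivative of $\pi_k(y)$ in $t$ is bounded by
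$$C(1+|y|)^{i+1}(\|e\|_2+|\dot V_k|)^i .$$
It follows that $K$, $\dot K$ and $\ddot K$ are bounded by $(1+|y|)^3$ times random variables with $L^q$-norms $O(1)$, $O(\|e\|_1)$ and $O(\|e\|_1^2)$, respectively. Also $|\partial_yK|\le C$ and $|K|+|\partial_xK|\le C(1+|y|)$. Hence (4.8) is Lipschitz in $x$, and at $x=\xi$ its second derivative in $t$ is $O(\|e\|_1^2)$.

Since $\int\dot K\,dF=0$, the first derivative at $t=0$ equals $2\mathrm E[D\dot K(\varepsilon_0)]+O(\|e\|_2)$. The last term comes from $\dot V_0$. At $t=0$ and $x=\xi$,
$$\|\pi_k(\varepsilon_0)-g(\xi)\varepsilon_0\|_{L^2}\le C\sum_{j\ge k}|\psi_j|,$$
which is summable in $k$. Therefore $\dot K(\varepsilon_0)=-g(\xi)\varepsilon_0\sum e_k$ up to an $L^2$-error $O(\|e\|_2)$. The derivative is thus $-2g(\xi)\mathrm E[D\varepsilon_0]\sum e_k$ plus a linear functional which is bounded on $\ell^2$. It remains to note that
$$\Psi(1)\,\mathrm E[D\varepsilon_0]=\sum_k\operatorname{cov}(1_{[X_0\le\xi]},X_k)=-\beta g(\xi)\sigma^2\Psi(1)^2.\qquad\square$$

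The next lemma concerns non-random $(a,\nu)$ depending on $n$. The factors $n^{o(1)}$ in its conclusion depend only on the bounds in its hypotheses, so it can be applied conditionally on the data.

**Lemma 4.6.** *Let assumption A hold. In the setting of Lemma 4.4, suppose that $B\prec1$ and $\|a-\psi\|_1\to0$. Let $\xi_\nu$ be the $\alpha$-quantile of $G^\nu$. Suppose that, for some $\rho$ with $n^{-1/2}\le\rho\le n^{-c}$, $c>0$, and some $\gamma\to g(\xi)$:*

(C1) $\sup_x|\nu(x)-F(x)|\prec\rho$;

(C2) $A_1\prec1$ *and* $A_2\prec n^{1/2}\rho$;

(C3) $\sum_{k=1}^L\sup\{|G_k^\nu(I)-G_k^F(I)|:|I|\le2B|a_k|\}\prec\rho$;

(C4) $G^\nu(I)=\gamma|I|+O_\prec(n^{-1/2}\rho)$, *uniformly for $I\subset\{x:|x-\xi_\nu|\le n^{-1/2}A_1\log n\}$.*

*Put $\tilde v=\Lambda(a,F,\xi_\nu)/\gamma^2$. Then the sample quantile $T$ of $Z_1,\dots,Z_n$ satisfies*
$$|n\operatorname{var}(T)-\tilde v|+\sup_y\big|\mathbb P[n^{1/2}(T-\xi_\nu)\le y]-\Phi(y/\tilde v^{1/2})\big|\prec\rho .$$

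*Proof.* By (C1) and the tails of $F$, the supremum and the integral of $(1+|y|)|\nu(y)-F(y)|$ are $O_\prec(\rho)$. The quantile coupling gives i.i.d. pairs $(\zeta_j,\varepsilon_j)$ with $\mathrm E|\zeta_j-\varepsilon_j|\prec\rho$. Write $G_k^\nu=\nu*Q_k$. Since $F$ and $f$ are Lipschitz, we have, uniformly in $k\ge1$,
$$\sup|G_k^\nu-G_k^F|\prec\rho,\qquad\sup|(F*Q_k)'-(G_k^F)'|\prec\rho .\tag{4.9}$$
This step does not use (C2)–(C4). It shows that $\xi_\nu\to\xi$, and so $\Lambda(a,F,\xi_\nu)\to\lambda>0$.

We claim that $\Lambda(a,\nu,x)-\Lambda(a,F,x)\prec\rho$ uniformly in $x$. First hold the numbers $V_k$ fixed in (4.8). By (C3), replacing $G_k^\nu$ by $G_k^F$ changes $K$ by $O_\prec(\rho)$ on $[-B,B]$. Replacing $\nu(dz)$ by $F(dz)$ inside $K$ then costs $O_\prec(\|a\|_1\rho)$. The new $K$ is Lipschitz and bounded by $C(1+|y|)$. Integration by parts therefore allows us to replace $\nu$ by $F$ in the remaining places, at cost $O_\prec(\rho)$. The resulting expression is Lipschitz in $V_k$ with constant $C|a_k|$, so the coupling proves the claim.

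Let $y_n=A_1\log n$, $|y|\le y_n$ and $x=\xi_\nu+n^{-1/2}y$. Condition (C4), which also bounds a possible atom at $\xi_\nu$, gives
$$\mathrm ES=n\alpha+n^{1/2}\{\gamma y+O_\prec(\rho)\}.$$
The claim and Lemmas 4.4(ii) and 4.5 give $\tau^2/n=\Lambda(a,F,\xi_\nu)+O_\prec(\rho)$. Now
$$\{S\ge\lceil\alpha n\rceil+1\}\subset\{T\le x\}\subset\{S\ge\lceil\alpha n\rceil\},$$
so Lemma 4.4(i) yields the normal approximation for $|y|\le y_n$.

By Lemma 4.4(iii) at $y=\pm y_n$, the event $n^{1/2}|T-\xi_\nu|>y_n$ has negligible probability. Also $|T-\xi_\nu|\le CB$. Integrating the normal approximation against $dy$ and $|y|\,dy$ over $[-y_n,y_n]$ gives the first two moments. $\square$

### 4.4. Proofs of main results

We begin with two applications of Lemma 4.6 which are common to both theorems.

*The original process.* Let $a$ be $\psi$ truncated at lag $n$. Let $\nu$ be $F$ conditioned on $[-B,B]$, with $B\prec1$ so large that $\mathbb P[|\varepsilon_0|>B]$ is negligible. Then $q_k\le CB|\psi_k|$, and the total variation distance between $G_k^\nu$ and $G_k^F$ is negligible. Also $\xi_\nu-\xi=O(1/n)$. Thus (C1)–(C4) hold with $\rho=n^{-1/2}$ and $\gamma=g(\xi)$.

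Couple the innovations so that $\zeta_t=\varepsilon_t$ whenever $|\varepsilon_t|\le B$. Then $|T_n-T|\le\max_{t}|X_t-Z_t|$, whose $L^q$-norm is $O(n^{1/q-1})$ for every $q$. With $v=\lambda/g(\xi)^2$ we conclude that
$$|v_n-v|+\sup_y\big|\mathbb P[n^{1/2}(T_n-\xi)\le y]-\Phi(y/v^{1/2})\big|\prec n^{-1/2}.\tag{4.10}$$

*The bootstrap process.* From now on $\nu=\hat F$, and $a$ is $\hat\psi$ truncated at $L=\lceil p\log^2n\rceil$. By Lemma 4.1(iv), w.o.p. $X_t^*-\bar X$ and $Z_t$ differ negligibly for all values of the resampled innovations. The same is then true of their sample and population quantiles, so we may work with $Z_t$. The difference between $a-\psi$ and $e$ is also negligible.

By (4.3) and Lemma 4.2(ii), $\sup|\hat F-F|\prec n^{-1/2}+h^2$. By Lemma 4.2(i), $q_k\prec|a_k|+p/n$. Together with Lemma 4.1(iv) and $p^3=O(n)$, this verifies (C1) and (C2) with $\rho=\eta$. Finally, Lemma 4.1(i) gives
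$$\sum_ke_k=\Psi(1)^2\,\mathbf 1^{\rm T}\Gamma^{-1}m+O(b)+O_\prec(\eta),\tag{4.11}$$
where $\mathbf 1$ is the vector of $p$ ones.

**Proof of Theorem 3.1.** Fix $j\ge1$ with $\psi_j\ne0$. W.o.p. $a_j$ is bounded away from zero. For $k>j$ we have $Q_k=\hat F^{[a_j]}*Q_k'$ for a probability measure $Q_k'$. Hence
$$G_k^{\nu}=F*Q_k+(\bar F-F)*Q_k+M*\bar F^{[a_j]}*Q_k'+M*M^{[a_j]}*Q_k' .$$
By (4.9), the first term has a density within $O_\prec(\eta)$ of the density of $G_k^F$. By (4.3), the second has a density which is $O_\prec(\eta)$. Integration by parts bounds the density of the third by $C\int|M(x)|\,dx\prec n^{-1/2}$. For the fourth we use Lemma 4.2(iii) and $(p/n)|I|^{1/2}\le(p^2/n)|I|+1/n$. Altogether
$$G_k^\nu(I)-G_k^F(I)\prec\eta|I|+1/n\qquad\text{uniformly in }I\text{ and }k>j.\tag{4.12}$$

Sum (4.12) over $j<k\le L$, and use (4.9) for $k\le j$. This gives (C3) with $\rho=\eta$. The case $k=L+1$ gives (C4) with $\gamma=g_a(\xi_\nu)$. By Lemma 4.6,
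$$v_n^*=\Lambda(a,F,\xi_\nu)/g_a(\xi_\nu)^2+O_\prec(\eta).$$

By (4.9), $G_a(\xi_\nu)=\alpha+O_\prec(\eta)$. Apply Lemma 4.5, using Lemma 4.1(iii) and $\|e\|_1^2\prec\eta$. We obtain first $\xi_\nu-\xi=O(b)+O_\prec(\eta)$, and then, with (4.10),
$$v_n^*-v_n=2\beta\sigma^2\Psi(1)\sum_ke_k+O(b)+O_\prec(\eta).\tag{4.13}$$

For the mean, $s_n=s+O(1/n)$ and $s_n^*=\hat\sigma^2(\sum\hat\psi_k)^2+O(n^{-1}\sum k|\hat\psi_k|)$ w.o.p. So (4.2) and Lemma 4.1 give
$$s_n^*-s_n=2\sigma^2\Psi(1)\sum_ke_k+O_\prec(\eta).\tag{4.14}$$
Formulae (4.13) and (4.14) prove (i).

We have $\mathrm E(\mathbf 1^{\rm T}\Gamma^{-1}m)^2=\sigma^2\mathbf 1^{\rm T}\Gamma^{-1}\mathbf 1/n=O(p/n)$. Hence (4.11) and (4.13) give the bound for $v_n^*-v_n$ in (ii). Lemma 4.6 and (4.10) give $\mathcal K_n\le C|v_n^*-v_n|+O_\prec(\eta)$, which completes the proof. $\square$

**Proof of Corollary 3.2.** The remainders in (4.11), (4.13) and (4.14) are now $o_P((p/n)^{1/2})$. Put $u=\Gamma^{-1}\mathbf 1$. Summability of $R$ gives $\|\Gamma\mathbf 1-s\mathbf 1\|_2=o(p^{1/2})$, and hence $\mathbf 1^{\rm T}u\sim p/s$.

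The martingale $u^{\rm T}m$ therefore has variance asymptotic to $p/(n\Psi(1)^2)$. Its predictable variation is asymptotic to its variance, because $[\tilde R(i,j)]-\Gamma\to0$ in operator norm in probability. Lyapunov's condition follows from $\mathrm E(u^{\rm T}\mathbf X_t)^4\le C\|u\|_2^4$. The martingale central limit theorem gives the joint limit.

If $\sum j^r|\psi_j|<\infty$, the weighted form of Wiener's lemma gives $\sum j^r|\phi_j|<\infty$. Thus $b=o(p^{-r})$. For $p\asymp n^{1/(2r+1)}$ this is $o((p/n)^{1/2})$, and $ph\asymp n^{(1-r)/(2r+1)}$. $\square$

**Proof of Theorem 3.3.** Here $g=f$, $b=0$ and $\eta=O(h)$. Both $\varsigma=ph+p^{-1/2}$ and $h/\vartheta$ tend to zero at a polynomial rate. We verify (C3) and (C4) with
$$\rho=h+\varsigma\vartheta+n^{-2/5},\qquad\gamma=f(\xi)+Y_n .$$
Since $\vartheta\ge n^{-1/3}$, the ratio $\rho/\vartheta$ also tends to zero at a polynomial rate.

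Write $G_k^\nu=F*Q_k+(\hat F-F)*Q_k$. By (4.9) and Lemma 4.3(i) and (ii), the sum in (C3) is $O_\prec(\eta+pn^{-3/4}+ph^2)=O_\prec(\eta)$.

For (C4) we identify the smoothing kernel. The variables $nm_j^2$ have mean $\sigma^4$ and bounded variance. Their pairwise covariances are $O(1/n)$, since only $O(n)$ terms survive in the fourfold sum over time. Hence $\|m\|_2^2=\sigma^4h^2\{1+O_P(p^{-1/2})\}$. By Lemma 4.1(i), $\|e-m/\sigma^2\|_1\prec ph^2$. We may therefore work on events of probability tending to one on which
$$\sum_{k\ge1}a_k^2=h^2\{1+O_\prec(\varsigma)\},\qquad\max_{k\ge1}|a_k|\prec n^{-1/2}.\tag{4.15}$$

The characteristic function $\hat\chi$ of $\hat F$ satisfies
$$|\hat\chi(u)|\le\exp\{-c\min(u^2,1)\}\qquad(|u|\le n^{0.45}).$$
Near zero this holds because $\hat F$ has mean zero, variance tending to $\sigma^2$ and a bounded third absolute moment. Elsewhere it holds because $F$ has a density, and $\hat\chi(u)$ is within $|u|\int|\hat F-F|\prec n^{-0.05}$ of the characteristic function of $F$.

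Let $\tilde Q=Q_{L+1}*\mathcal N(0,n^{-1.8})$, with density $\tilde\omega$. Its characteristic function is
$$\exp(-n^{-1.8}u^2/2)\prod_{k\ge1}\hat\chi(a_ku).$$
For $|u|>n^{0.92}$ the first factor makes the contribution to the Fourier integrals negligible. For $h^{-1}\log n<|u|\le n^{0.92}$, (4.15) bounds the product by $\exp\{-c\min(h^2u^2,p^{1/2})\}$, which is negligible. For $|u|\le h^{-1}\log n$, Taylor's formula, (4.2) and (4.15) show that the whole expression equals $\exp\{-\sigma^2h^2u^2/2+O_\prec(\varsigma)\}$. Fourier inversion gives
$$\sup|\tilde\omega-\omega|\prec\varsigma/h,\qquad\sup|\tilde\omega'-\omega'|\prec\varsigma/h^2.\tag{4.16}$$

The law $Q_{L+1}$ has mean zero and variance $O(h^2)$. Hence $\sup|G^\nu-F|\prec n^{-1/2}$, and so $\xi_\nu-\xi\prec n^{-1/2}$. The intervals $I$ in (C4) thus lie within $O_\prec(n^{-1/2})$ of $\xi$.

Let $J$ be the window of length $w$ centred at $\xi$, as in the proof of Lemma 4.3. By Hoeffding's inequality, $\tilde Q$ has negligible mass outside $[-w/4,w/4]$. Up to a negligible error, therefore,
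$$(\hat F*\tilde Q)(I)=|I|\{f(\xi)+O_\prec(h)\}+\int_I\int_J\tilde\omega(x-y)\,(\hat F-F)(dy)\,dx .$$
For $x\in I$, the function $y\mapsto\tilde\omega(x-y)-\omega(\xi-y)$ has supremum and total variation $O_\prec(\varsigma/h)$ on $J$. This follows from (4.16) and $|x-\xi|\prec hp^{-1/2}$. By Lemma 4.3(ii), applied to $n^{o(1)}$ pieces, $\hat F-F$ is $O_\prec(h\vartheta)$ on all subintervals of $J$. Integration by parts shows that the inner integral equals $Y_n+O_\prec(\varsigma\vartheta)$, and also that $Y_n\prec\vartheta$.

We remove the auxiliary normal convolution by moving the endpoints of $I$ by $n^{-0.9}\log n$. This costs $O_\prec(n^{-0.9})$ and proves (C4).

By (4.1), (4.11) and Lemma 4.5, $\Lambda(a,F,\xi_\nu)=\alpha(1-\alpha)+O_\prec(h)$. Lemma 4.6 and (4.10) now give
$$v_n^*/v_n-1=-2Y_n/f(\xi)+o_P(\vartheta),$$
$$\mathcal K_n=\tfrac12\,|v_n^*/v_n-1|\,\sup_y|y\Phi'(y)|+o_P(\vartheta).$$
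The supremum equals $(2\pi\mathrm e)^{-1/2}$, and Lemma 4.3(iii) completes the proof. $\square$

**Proof of Corollary 3.4.** The coefficients $\phi_j$ also decay exponentially. Let $P=\lceil\log^2n\rceil$, and let $u$ be the difference between the fitted coefficient vectors of orders $\hat p$ and $P$. The Yule–Walker equations and the definition of $\hat p$ give
$$u^{\rm T}\hat\Gamma_Pu=\hat\sigma^2_{\hat p}-\hat\sigma_P^2\le\hat\sigma_P^2\{\exp(2P/n)-1\}.$$
Hence $\|u\|_2\prec n^{-1/2}$. Lemma 4.1 at order $P$ then gives $\sum_{j>\hat p}|\phi_j|\prec n^{-1/2}$. Since the process is not white noise, this forces $\hat p\ge1$ w.o.p.

For small $\kappa>0$, w.o.p. $\hat p$ therefore belongs to the non-random set of orders $1\le p\le P$ with $b\le n^{-1/2+\kappa/2}$. Every sequence from these sets satisfies assumption B. Along such a sequence, the proof of Theorem 3.1 and $\|e\|_1\prec p^{1/2}h$ give
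$$|v_n^*-v_n|+\mathcal K_n\le n^{-1/2+\kappa}\quad\text{w.o.p.}$$
Choosing the least favourable order for each $n$ shows that the exceptional probabilities are uniformly negligible. A union bound over at most $P$ orders finishes the proof. $\square$
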